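# Maxima of Chi-Squared Statistics Are Minimax, up to a Factor $K^{o(1)}$, for Every Gaussian Mean Detection Problem in $\mathbb R^K$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maximum adjusted chi-squared (MAC) statistics combine the summation of Pearson's test with the maximization of the Kolmogorov–Smirnov test. We show that these two operations nearly always suffice, in the following sense. Consider testing a zero mean against an arbitrary set of means, in standard Gaussian noise on $\mathbb R^K$. If some test attains given error probabilities with sample size $N$, then a maximum of chi-squared statistics over suitable subspaces attains them with sample size $K^{o(1)}N$. The factor depends on neither the alternative set nor the level. The proof rests on a noise-sensitivity inequality for convex functions. We deduce finite-sample versions for two-sample comparison and variable screening on $K$ cells, assuming balanced classes, known pooled cell probabilities, and large expected counts. The subspaces depend on the alternative set, and no computational efficiency is claimed.

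*Key words and phrases:* Chi-squared test, convex function, expectation threshold, minimax testing, noise sensitivity, two-sample distribution comparison, variable screening.

## 1. Introduction

A model-free screening procedure for binary classification repeats one two-sample test many times. For each variable, or small group of variables, it tests

$$H_0:F=G\quad\text{versus}\quad H_1:F\ne G, \tag{1.1}$$

where $F$ and $G$ are the class-conditional distributions. Mai and Zou (2013) used the Kolmogorov–Smirnov statistic, which is weak against bumps and oscillations. Pearson's statistic detects such features, but only on a well-chosen partition. Jiang, Zhao, Ma and Fan (2022) therefore maximized many local chi-squared statistics, and studied the consistency of the resulting MAC tests and filters. Their design raises a general question. Can a maximum of chi-squared statistics always compete with the best test, or do some alternatives require a different kind of statistic?

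Divide the sample space into finitely many cells, as finely as desired. The large-sample form of (1.1) is then

$$X\sim\mathcal N(\sqrt N\theta,I_K),\qquad H_0:\theta=0\quad\text{versus}\quad H_1:\theta\in\Theta. \tag{1.2}$$

Here $N$ is the sample size and $K$ is the number of standardized cell contrasts. The set $\Theta\subset\mathbb R^K$ describes the differences to be detected.

For particular sets $\Theta$, much is known. Smooth and sparse alternatives are treated by Baraud (2002) and Ingster and Suslina (2003). Baraud, Huet and Laurent (2003) combined tests over a list of subspaces, and the tests below are a known-variance form of theirs. Paths and submatrices are treated by Arias-Castro et al. (2008) and Butucea and Ingster (2013). In the sampling model, Diakonikolas, Kane and Peebles (2018) and Diakonikolas, Kane and Liu (2023) studied unknown partitions into rectangles. Each of these optimality results uses the structure of its own class.

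For general $\Theta$, less is known. The minimax risk is determined by the total variation distance between the null and the mixtures of alternatives (Le Cam (1973)), but this does not identify a simple form of test. Addario-Berry et al. (2010) gave upper and lower bounds for general combinatorial classes, which need not match. We know of no earlier proof that maxima of chi-squared statistics attain the minimax exponent for every $\Theta$.

We prove this in Theorem 1. Thus cubic statistics, spectral statistics and likelihood ratios cannot save a fixed power of $K$ in sample size in (1.2). Equivalently, the minimax sample size is determined, within a factor $K^{o(1)}$, by a union bound over subspaces.

The statement is modeled on the expectation thresholds of Kahn and Kalai (2007) and on the description of Gaussian suprema by Talagrand (1987). Our spread priors are analogous to the spread measures of Frankston et al. (2021), and posterior resampling was used in that setting by Mossel et al. (2022). The main new ingredient is Theorem 3, a convex counterpart of the noise-sensitivity theorem of Benjamini, Kalai and Schramm (1999). The analogy between monotonicity and convexity behind it was developed by De, Nadimpalli and Servedio (2022).

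Section 2 states the testing results, Section 3 applies them to screening, and Section 4 discusses their scope. All proofs are in the Supplementary Material below.

## 2. Two-Sample Distribution Comparison

Throughout, $K\ge2$, $0<\alpha\le1/4$, and $L=\log(1/\alpha)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. Projections are orthogonal. Constants $C$ may change from line to line, and subscripts show what they depend on.

### 2.1. The statistics

A *list of level $\alpha$* is a finite collection of pairs $(\Pi_j,s_j)$, where $\Pi_j$ is a projection of rank $r_j\ge1$ and $\sum_je^{-s_j}\le\alpha$. Put

$$b(r,s)=\sqrt{rs}+s,\qquad b_j=b(r_j,s_j),\qquad \mathrm{MAC}(X)=\max_j\frac{|\Pi_jX|^2-r_j}{b_j}. \tag{2.1}$$

The MAC test rejects when $\mathrm{MAC}(X)>c_0$, where $c_0$ is the absolute constant of Lemma S.3. It has level $\alpha$ by a union bound. A single projection gives a chi-squared test, while projections of rank one give a scan of linear statistics.

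The list *covers* a set if each $\theta$ in the set satisfies $|\Pi_j\theta|^2\ge b_j$ for some $j$.

### 2.2. The Gaussian case

Let $N^*(\Theta,\alpha)$ be the infimum of the $N>0$ for which some test in (1.2) has both error probabilities at most $\alpha$, uniformly over $\Theta$. Let $N_\chi(\Theta,\alpha)$ be the infimum of the $N$ for which some list of level $\alpha$ covers $\sqrt N\,\Theta$.

**Theorem 1.** *There is an absolute constant $c_1$ such that the following hold for every nonempty $\Theta\subset\mathbb R^K$ and every $\alpha\le1/4$.*

(I) *If $N>c_1N_\chi(\Theta,\alpha)$, some MAC test in (1.2) has both error probabilities at most $\alpha$. In particular, $N^*\le c_1N_\chi$.*

(II) *For every $\varepsilon>0$,*
$$N_\chi(\Theta,\alpha)\le C_\varepsilon K^\varepsilon N^*(\Theta,\alpha).$$

Part (I) is standard. Part (II) follows from a general lower bound. For a prior $\nu$ on $\mathbb R^K$, let $\mathrm{KL}(\nu)$ be the Kullback–Leibler divergence of $\int\mathcal N(\theta,I)\,\nu(d\theta)$ from $\mathcal N(0,I)$. Call $\nu$ *$(\kappa,L)$-spread* if

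$$\nu\{\theta:|\Pi\theta|^2\ge\kappa\, b(r,s)\}\le e^{-s} \tag{2.2}$$

for every $s\ge L$ and every projection $\Pi$, where $r\ge1$ is its rank.

**Theorem 2.** *Let $0<\varepsilon\le1$, $L\ge1$ and $K\ge K_0(\varepsilon)$. Every finitely supported $(K^{-\varepsilon},L)$-spread prior satisfies $\mathrm{KL}(\nu)\le2K^{-\varepsilon/10}L$.*

To show that no test detects a prior, it is therefore enough to check tail bounds for one fixed subspace at a time, with a margin $K^{\varepsilon}$.

**Remark 1.** Both operations in (2.1) are needed. Let $\alpha=1/4$ and $K=B^2$, and let $\Theta$ consist of the unit vectors supported on one of $B$ disjoint blocks of size $B$. The list of blocks gives $N_\chi\le C\sqrt{B\log B}$. A cover by one projection requires $N\ge B$, as we see by averaging over the coordinate vectors. A cover by rank-one projections requires $N>B/2$. Indeed, if $\theta$ is uniform on the sphere of one block and $|v|=1$, then $\Pr(N\langle v,\theta\rangle^2\ge s)\le2e^{-Bs/(2N)}$.

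### 2.3. Noise sensitivity of convex functions

The log-likelihood ratio of a Gaussian location mixture is convex. We use this through the next theorem. Let $\xi\sim\mathcal N(0,I_K)$. Let $f:\mathbb R^K\to\mathbb R$ be smooth, with each derivative of order at least two bounded, and define

$$g_f(\tau)=\sum_{i\ge0}\frac{\tau^i}{i!}\,\|E\nabla^{i+2}f(\xi)\|^2,\qquad 0\le\tau\le1.$$

This is the noise stability of the Hessian. In particular, $g_f(0)=\|E\nabla^2f(\xi)\|^2$ and $g_f(1)=E\|\nabla^2f(\xi)\|^2$.

**Theorem 3.** *Let $\delta,\beta>0$ and $K\ge K_0(\delta,\beta)$. If $f$ is as above and is convex, then*
$$g_f(K^{-\delta})\le2g_f(0)+K^{-\beta}g_f(1).$$

After smoothing, the Hessian is controlled by its mean. The analogous statement for general positive semidefinite matrix fields is false, as $\xi\xi^\top$ shows. The proof must therefore also use the symmetry of the higher derivatives.

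### 2.4. Finite samples

We observe $N$ independent copies of $(Z,Y)$. The cell $Z\in\{1,\dots,K\}$ has a known law $\mu$, and the label $Y\in\{-1,1\}$ is balanced. Put $h_i=E(Y\mid Z=i)$, so that $\sum_i\mu_ih_i=0$. The class-conditional probabilities are $\mu_i(1\pm h_i)$, and the null in (1.1) is $h=0$. Let $\mathcal H$ be any nonempty set of nonzero vectors $h$ of this kind.

Let $P_i$ and $Q_i$ be the two class counts in cell $i$, and let $R_i=P_i+Q_i$. We apply (2.1) to the Pearson residuals $X_i=(P_i-Q_i)/\sqrt{R_i}$, with $X_i=0$ for an empty cell.

**Assumption 1.** $N\min_i\mu_i\ge K^2\log(1/\alpha)$.

**Theorem 4.** *Let $\varepsilon>0$ and let Assumption 1 hold. Suppose that some test of $h=0$ against $h\in\mathcal H$, based on $N$ observations, has both error probabilities at most $\alpha$. Then there is a list whose MAC test has both error probabilities at most $\alpha$ at every sample size $N'\ge C_\varepsilon K^\varepsilon N$.*

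The level of this test is valid for all sample sizes and all $\mu$. Assumption 1 and the knowledge of $\mu$ are used only for its power.

**Remark 2.** Given any family of partitions of the $K$ cells, $\mathcal H$ may be the set of alternatives with a large chi-squared discrepancy on at least one partition in the family. Theorem 4 then applies to the unknown-partition problem that motivated Jiang et al. (2022), whatever the shapes of the parts.

## 3. Variable Screening

Consider features $Z_1,Z_2,\dots$, each with law $\mu$ on $K$ cells. Let $h^{(j)}\in\{0\}\cup\mathcal H$ be the regression vector of $Y$ on $Z_j$, and let $X^{(j)}$ be the corresponding vector of residuals. The important set and the MAC filter are

$$S^*=\{j:h^{(j)}\ne0\},\qquad \widehat S=\{j:\mathrm{MAC}(X^{(j)})>c_0\}.$$

We compare the filter with arbitrary procedures for an easier *benchmark problem*. There are $p\ge6$ features, and exactly one is important. The others are independent of one another and of the pair formed by the important feature and the label.

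**Corollary 1.** *Let $\varepsilon>0$, and let Assumption 1 hold with $\alpha=p^{-4}$. Suppose that some procedure based on $N$ observations finds the important feature in the benchmark problem with probability at least $3/4$, for every position of that feature and every $h\in\mathcal H$. Then there is a list such that*
$$\Pr(\widehat S=S^*)\ge1-1/p$$
*at every sample size $N'\ge C_\varepsilon K^\varepsilon N$. This holds for up to $p^3$ features, with any number of important ones and arbitrary dependence among them.*

The factor does not depend on $p$. A feature may also be the grid cell occupied by a pair of variables, so the corollary covers pairwise joint screening when each pair has cell law $\mu$. The benchmark then involves $p$ disjoint pairs, while the filter may examine all $\binom{2p}{2}\le p^3$ pairs.

## 4. Discussion

In the models considered here, combining chi-squared sums with a maximum loses only a subpolynomial factor, for any set of alternatives. This supports the principle behind the statistics of Jiang et al. (2022). It does not show that their particular local partitions are optimal. Our projections are general linear contrasts, and the list may be exponentially long.

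Three questions remain open. We do not know whether $K^{o(1)}$ can be replaced by a power of $\log K$. Assumption 1 excludes sparse tables. Finally, we do not know for which alternative sets a nearly optimal list can be evaluated efficiently.

## Supplementary Material

Put $\ell=2+\log_2K$. Constants may depend on the fixed parameters $q,\delta,\beta,\varepsilon$, and "large $K$" refers only to these parameters.

### S1. Proof of Theorem 3

We call the indices of a tensor its *legs*. Declaring each leg to be a row leg or a column leg turns the tensor into a matrix, called a *flattening*. To *join* two legs is to set their indices equal and sum.

We use one elementary fact. Suppose that a row leg of one flattened tensor is joined to a column leg of another. The resulting flattening is a product of the two matrices, each tensored with an identity. Its operator norm is thus at most the product of theirs.

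**Lemma S.1.** *Let $f$ be as in Theorem 3, and put $D_j=E\nabla^{j+2}f(\xi)$ and $d_j=\|D_j\|$. If $q\ge4$ is a power of two and $0<\tau\le1$, then*

$$\tau d_1^2\le C_q\,\ell^6\,\tau^{2/q}\Big(\sum_{j=0}^{q-2}\tau^jd_j^2+\tau^{q-2}d_q^2\Big). \tag{S.1}$$

*Proof.* Assume $d_1>0$.

*Step 1: a regular block.* Put $T=D_1/d_1$ and $\Gamma_{ii'}=\sum_{j,k}T_{ijk}T_{i'jk}$. The matrix $\Gamma$ is positive semidefinite with trace one. Group its eigenvalues into the intervals $(\rho/2,\rho]$ for $\rho=1,1/2,\dots$, ending with $[0,\rho]$ at the first dyadic $\rho\le1/K$. This splits $\mathbb R^K$ into at most $\ell$ orthogonal subspaces. The subspace with parameter $\rho$ has dimension at most $2/\rho$.

For some three of these subspaces $E_1,E_2,E_3$, not necessarily distinct, the projection $V$ of $T$ onto $E_1\otimes E_2\otimes E_3$ has $\|V\|^2\ge\ell^{-3}$. Hence

$$\langle V,D_1\rangle\ge d_1/\ell^3. \tag{S.2}$$

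Since $T$ is symmetric, we may assume that the parameters satisfy $\rho_3\le\min(\rho_1,\rho_2)$. The flattening of $V$ that separates leg $i$ from the other two has squared operator norm at most $\rho_i$.

*Step 2: chains.* A *chain of length $k$* consists of $k$ copies of $V$ in a row, with consecutive copies joined along legs of the same type, 1 or 2. Its $k+2$ free legs are the $k$ legs of type 3 and one leg at each end. Let $u$ be the free end leg of the first copy, and let $\rho_u$ be its parameter. Let $u'$ be the type-3 leg of the first copy. Let $w^2$ be the product of the parameters of the $k-1$ joins.

We claim that

$$\text{every flattening that separates }u\text{ from }u'\text{ has squared operator norm at most }\rho_uw^2. \tag{S.3}$$

(The choice of $u,u'$ was suggested by pendant pairs in submodular minimization; see Queyranne (1998).)

To prove (S.3), place the first copy on the left. We assign row or column roles to the joined legs from right to left, giving opposite roles to the two legs of each join. On reaching a copy other than the first, the roles of its right leg and its type-3 leg are already fixed.

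- If these roles agree, give the left leg the other role. The left leg then stands alone.
- If they differ, give the left leg the role of the right leg. The type-3 leg then stands alone.

Because $\rho_3$ is the smallest parameter, in both cases the squared norm of this copy is at most the parameter of its left leg. In the first copy, $u$ and $u'$ have different roles, so one of them stands alone, and the squared norm is at most $\rho_u$. Multiplying these bounds proves (S.3).

The flattening with $u$ as its only row leg has rank at most $2/\rho_u$. By (S.3), the chain therefore has Frobenius norm at most $\sqrt2\,w$.

*Step 3: doubling.* Let $T_1=V$, with $u$ of type 1. Obtain the chain $T_{2k}$ by joining two copies of $T_k$ along their legs $u$. The weights satisfy $w_1=1$ and $w_{2k}=\sqrt{\rho_u}\,w_k^2$, where $u$ refers to $T_k$. Put

$$\gamma_k=|\langle T_k,D_k\rangle|/w_k.$$

For a tuple $I$ of indices, let $H_I$ be the Hermite polynomial characterized by $E[H_I(\xi)\varphi(\xi)]=E\,\partial_I\varphi(\xi)$. By Wick's formula (Janson (1997, Chapter 3)), $H_IH_{I'}$ is a sum over the partial matchings between positions of $I$ and positions of $I'$. Each term is the product of the Kronecker deltas of the matched pairs and the Hermite polynomial of the unmatched indices.

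Let $(e_i)$ be an orthonormal basis of the subspace belonging to leg $u$. Define a vector-valued polynomial $W_i(\xi)$ by inserting $e_i$ in leg $u$ of $T_k$, leaving $u'$ free, and summing the other $k$ legs against $H_I(\xi)$. Then

$$\langle T_k,D_k\rangle=E\sum_ie_i^\top\nabla^2f(\xi)W_i(\xi).$$

Since $\nabla^2f\succeq0$, the Cauchy–Schwarz inequality gives

$$\langle T_k,D_k\rangle^2\le\Big(\sum_ie_i^\top D_0e_i\Big)\Big(E\sum_iW_i^\top\nabla^2f\,W_i\Big). \tag{S.4}$$

The first factor is at most $\sqrt{2/\rho_u}\,d_0$.

Expand the second factor by Wick's formula. The empty matching contributes $\langle T_{2k},D_{2k}\rangle$, because $D_{2k}$ is symmetric. A matching with $r\ge1$ pairs contributes $\langle U,D_{2k-2r}\rangle$, where $U$ is formed by joining two copies of $T_k$ along $u$ and the matched legs. The leg $u'$ is never matched. Hence $U$ is a matrix product of two flattenings of $T_k$ that separate $u$ from $u'$. Bounding one factor by (S.3) and the other in Frobenius norm gives

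$$\|U\|\le\sqrt{\rho_u}\,w_k\cdot\sqrt2\,w_k=\sqrt2\,w_{2k}.$$

For $2k\le q$, the number of matchings is bounded in terms of $q$. Dividing (S.4) by $w_k^2$ yields

$$\gamma_k^2\le Cd_0\Big(\gamma_{2k}+\max_{j\le2k-2}d_j\Big). \tag{S.5}$$

*Step 4: induction.* Let $d^2$ be the bracket in (S.1), and put $\lambda=\tau^{-1/2+1/q}$. Then $d_0\le d$ and $\gamma_q\le\sqrt2\,d_q\le\sqrt2\,\lambda^qd$. For $j\le2k-2$ and $2k\le q$, we also have

$$d_j\le\tau^{-(k-1)}d\le\lambda^{2k}d.$$

Applying (S.5) for $k=q/2,q/4,\dots,1$ gives $\gamma_k\le C\lambda^kd$. The case $k=1$ and (S.2) give $d_1\le C\ell^3\lambda d$, which is (S.1). ∎

*Proof of Theorem 3.* Write $g_f(\tau)=g(\tau)=\sum_ia_i\tau^i$, and assume $g(1)>0$. Let $\mathsf P_t\varphi(x)=E\varphi(x+\sqrt t\,\xi)$. The Hermite expansion gives

$$g^{(j)}(\tau)=E\|\mathsf P_{1-\tau}\nabla^{j+2}f(\sqrt\tau\,\xi)\|^2. \tag{S.6}$$

Choose a power of two $q\ge4$ with $(q-2)\delta\ge\beta$. For $\tau\le1/2$, apply Lemma S.1 to $y\mapsto f(\sqrt\tau\,x+\sqrt{1-\tau}\,y)$, and average over a standard normal $x$. The powers of $1-\tau$ affect only the constant, so

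$$\tau g'(\tau)\le C\ell^6\tau^{2/q}\Big(\sum_{j=0}^{q-2}\tau^jg^{(j)}(\tau)+\tau^{q-2}g^{(q)}(\tau)\Big). \tag{S.7}$$

Put $A=g(0)+K^{-\beta}g(1)$. If the theorem fails, there is $\tau\le K^{-\delta}\le1/2$ with $g(\tau)=g(0)+A$. Since $g$ is convex, $\tau g'(\tau)\ge A$. For $j\le q-2$, splitting the series at $i=q$ gives

$$\tau^jg^{(j)}(\tau)\le q^jg(\tau)+C\tau^qg(1)\le CA.$$

Also, $\tau^{q-2}g^{(q)}(\tau)\le C\tau^{q-2}g(1)\le CA$. Now (S.7) implies $1\le C\ell^6K^{-2\delta/q}$, which is false for large $K$. ∎

### S2. Proof of Theorem 2

Write $I(\cdot\,;\cdot)$ for mutual information. We first extend (2.2) to directions chosen with limited information about $\theta$.

**Lemma S.2.** *Let the law of $\theta$ be $(\kappa,L)$-spread, with $L\ge1$. Let $J\ge L$ and $I(\theta;W)\le J$. Let a projection $\Pi$, a vector $v$ and a matrix $0\preceq A\preceq I$ be functions of $W$, with $E|v|^2\le J$ and $E\|A\|^2\le J$. Then*

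(a) $E|\Pi\theta|^2\le C\kappa\big(\sqrt{J\,E\operatorname{rank}\Pi}+J\big)$;

(b) $E\langle v,\theta\rangle\le C\sqrt\kappa\,J$;

(c) $E\,\theta^\top A\theta\le C\kappa\ell J$.

*Proof.* For a fixed projection of rank $r$, let $\sigma_\Pi(\theta)$ be the smallest $s\ge L$ with $|\Pi\theta|^2\le\kappa b(r,s)$. By (2.2), $Ee^{\sigma_\Pi/2}\le e^{L/2}+1$. The Donsker–Varadhan inequality, applied conditionally on $W$, gives

$$E\sigma_{\Pi(W)}(\theta)\le2I(\theta;W)+2\log(e^{L/2}+1)\le5J.$$

Part (a) follows by Cauchy–Schwarz. For (b), apply (a) to the projection onto $v$, and use Cauchy–Schwarz again.

For (c), write $A=\int_0^1\Pi_x\,dx$, where $\Pi_x$ projects onto the eigenvectors with eigenvalues above $x$. Then $E\operatorname{rank}\Pi_x\le\min(K,J/x^2)$. The square root of this bound integrates to at most $C\ell\sqrt J$, so (a) gives (c). ∎

*Proof of Theorem 2.* Let $\theta\sim\nu$ and $X_t=\sqrt t\,\theta+\xi$. Let $\mathcal D(t)$ be the divergence of the law of $X_t$ from $\mathcal N(0,I)$, and put

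$$M(t)=E|E(\theta\mid X_t)|^2,\qquad S(t)=tM(t).$$

We use the Gaussian channel identities

$$\mathcal D'(t)=M(t)/2,\qquad M'(t)=E\|\operatorname{Cov}(\theta\mid X_t)\|^2$$

(Guo, Shamai and Verdú (2005); Payaró and Palomar (2009)). They show that $M$ and $S$ are nondecreasing and that $\mathcal D\le S/2$.

Set $k=\lceil10/\varepsilon\rceil$, $\delta=\varepsilon/(4k)$ and $\tau=K^{-\delta}$, so that $\tau\le1/2$ for large $K$. We shall prove that

$$S(t)\le K^{-\varepsilon/10}\{S(2t/\tau)+L\}\qquad(0<t\le K^{\varepsilon/2}). \tag{S.8}$$

*Step 1: two observations of the same signal.* Fix $t$ and put $J=4\{S(2t/\tau)+L\}$. By the mean value theorem, there is $u\in[t,2t]$ with $M'(u)\le M(2t)/t$. The law of $\vartheta=\sqrt u\,\theta$ is $(\kappa,L)$-spread, with $\kappa=2K^{-\varepsilon/2}$.

Let $X=\vartheta+\xi$ and $X'=\vartheta+\xi'$, with independent noises. The function

$$f(x)=\log E\exp\{\langle\vartheta,x\rangle-|\vartheta|^2/2\}$$

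satisfies the assumptions of Theorem 3. Its gradient $m(x)$ and Hessian $\Sigma(x)$ are the posterior mean and covariance of $\vartheta$. We have

$$E|m(X)|^2=S(u)\le J,\qquad E\|\Sigma(X)\|^2=u^2M'(u)\le2S(2t)\le J/2.$$

Mutual information is at most the divergence of the joint law from any product law. Comparing with two independent standard normal vectors gives

$$I(X;X')\le\mathcal D(2u)\le J/8. \tag{S.9}$$

*Step 2: conditional averages.* Put $\bar m=E\{m(X)\mid\vartheta\}$ and $\bar\Sigma=E\{\Sigma(X)\mid\vartheta\}$. Draw $\tilde\vartheta$ from the posterior given $X$, using fresh randomness. It has the same law as $\vartheta$. For any $W$ constructed without that randomness,

$$I(\tilde\vartheta;W)\le I(X;W),\qquad E(\tilde\vartheta\mid X,W)=m(X),\qquad E(\tilde\vartheta\tilde\vartheta^\top\mid X,W)\succeq\Sigma(X).$$

Lemma S.2(b), with $W=X'$, gives

$$E|\bar m|^2=E\langle m(X),m(X')\rangle=E\langle\tilde\vartheta,m(X')\rangle\le C\sqrt\kappa\,J. \tag{S.10}$$

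Similarly, $E\|\bar\Sigma\|^2=E\langle\Sigma(X),\Sigma(X')\rangle$. Split $\Sigma(X')=A+B$ spectrally, where $A$ carries the eigenvalues at most one. By Lemma S.2(c),

$$E\langle\Sigma(X),A\rangle\le E\,\tilde\vartheta^\top A\tilde\vartheta\le C\kappa\ell J.$$

Let $\Pi$ project onto the range of $B$, so that $E\operatorname{rank}\Pi\le E\|B\|^2\le J/2$. Take another independent standard normal vector $\xi''$, and put

$$W=(X',\Pi(\xi+\xi'')),\qquad v=B(\xi+\xi'').$$

Then $v$ is a function of $W$, and $E|v|^2=2E\|B\|^2\le J$. By the chain rule and (S.9),

$$I(X;W)\le I(X;X')+I\big(\vartheta,\xi\,;\,\Pi(\xi+\xi'')\mid X'\big)\le\frac J8+\frac{\log2}{2}E\operatorname{rank}\Pi\le J.$$

Gaussian integration by parts in $\xi$, followed by Lemma S.2(b), yields

$$E\langle\Sigma(X),B\rangle=E\langle m(X),B\xi\rangle=E\langle\tilde\vartheta,v\rangle\le C\sqrt\kappa\,J.$$

Together with (S.10), these bounds give

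$$E|\bar m|^2+E\|\bar\Sigma\|^2\le CK^{-\varepsilon/4}J. \tag{S.11}$$

*Step 3: a less noisy observation.* Define $\hat m=(\mathsf P_{1-\tau}m)(\vartheta+\sqrt\tau\,\xi)$. Since $E(\hat m\mid\vartheta)=\bar m$,

$$E\langle\hat m,\vartheta\rangle=E\langle m(X),\vartheta\rangle=S(u).$$

Condition on $\vartheta$. The Gaussian Poincaré inequality, (S.6), and Theorem 3 with $\beta=1$ give

$$E(|\hat m-\bar m|^2\mid\vartheta)\le\tau\,g_{f(\vartheta+\cdot)}(\tau)\le2\|\bar\Sigma\|^2+K^{-1}E(\|\Sigma(X)\|^2\mid\vartheta).$$

By (S.11), $E|\hat m|^2\le CK^{-\varepsilon/4}J$. Now $\hat m$ is a function of $X_{u/\tau}$, so Cauchy–Schwarz gives

$$S(t)^2\le S(u)^2\le E|\hat m|^2\cdot uM(u/\tau)\le CK^{-\varepsilon/4}J^2.$$

This proves (S.8) for large $K$.

*Step 4: iteration.* For large $K$, $(2/\tau)^k\le K^{\varepsilon/2}$. Applying (S.8) $k$ times, starting at $t=1$, gives

$$S(1)\le2K^{-\varepsilon/10}L+K^{-1}S(K^{\varepsilon/2}).$$

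Lemma S.2(a), with $\Pi=I$ and constant $W$, shows that $S(K^{\varepsilon/2})\le K^{\varepsilon/2}E|\theta|^2\le C\sqrt K\,L$. Hence $\mathrm{KL}(\nu)\le S(1)/2\le2K^{-\varepsilon/10}L$ for large $K$. ∎

### S3. Proof of Theorem 1

**Lemma S.3.** *There are absolute constants $c_0,c_1$ with the following property. Let $X=\theta+\zeta$, where the $\zeta_i$ are independent and centered, with $Ee^{x\zeta_i}\le e^{x^2/2}$ for all $x$. Put $v=\sum_i(1-\operatorname{Var}\zeta_i)$, and fix a list of level $\alpha$.*

(a) *If $\theta=0$, then $\Pr(\mathrm{MAC}(X)>c_0)\le\alpha$.*

(b) *If $|\Pi_j\theta|^2\ge c_1(b_j+v)$ for some $j$, then $\Pr(\mathrm{MAC}(X)\le c_0)\le\alpha/2$.*

*Proof.* We have $s_j\ge1$ and $r_j-v\le E|\Pi_j\zeta|^2\le r_j$. By the Hanson–Wright inequality (Rudelson and Vershynin (2013)), there is an absolute $c_0$ with

$$\Pr\big(\big||\Pi_j\zeta|^2-E|\Pi_j\zeta|^2\big|>c_0b_j\big)\le e^{-s_j}/4.$$

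A union bound gives (a). Except on a further event of probability $e^{-s_j}/4$,

$$2\langle\Pi_j\theta,\zeta\rangle\ge-|\Pi_j\theta|^2/2-4(s_j+\log4).$$

Outside both events, $|\Pi_jX|^2-r_j\ge|\Pi_j\theta|^2/2-v-Cb_j$. This gives (b). ∎

**Lemma S.4.** *Let $0<\varepsilon\le1$. Suppose that $\mathrm{KL}(\nu)\ge L/20$ for every finitely supported prior on $\Theta$. Then some list of level $\alpha$ covers $(C_\varepsilon K^\varepsilon)^{1/2}\Theta$. The list contains the identity, with $b_j\le CKL$.*

*Proof.* Point priors show that $|\theta|^2\ge L/10$ on $\Theta$. For bounded $K$, the list $\{(I,L)\}$ therefore suffices.

For large $K$, put $\kappa=K^{-\varepsilon/2}$ and $\Theta_0=\{\theta\in\Theta:|\theta|^2\le KL\}$. Let $U_1\subset\Theta_0$ be a maximal $\sqrt{\kappa L}/2$-separated set. By a volume bound, $|U_1|\le(1+4\sqrt{K/\kappa})^K$.

We now use the greedy set-cover argument. If $U_j$ is nonempty, Theorem 2 with exponent $\varepsilon/2$ shows that the uniform prior on $U_j$ is not $(\kappa,L)$-spread. Hence there are $\Pi_j$ and $s_j\ge L$ such that more than a fraction $e^{-s_j}$ of $U_j$ satisfies $|\Pi_j\theta|^2\ge\kappa b(r_j,s_j)$. Remove these points to form $U_{j+1}$. The process terminates, and comparison with the harmonic series gives

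$$\sum_je^{-s_j}\le\sum_j\frac{|U_j|-|U_{j+1}|}{|U_j|}\le\sum_{i=1}^{|U_1|}\frac1i\le K^2.$$

Every $\theta\in\Theta_0$ lies within $\sqrt{\kappa L}/2$ of $U_1$, so $|\Pi_j\theta|^2\ge\kappa b(r_j,s_j)/4$ for some $j$. After we add the pair $(I,L)$, this holds for every $\theta\in\Theta$.

Finally, replace each $s_j$ by $s_j+L+3\log K$. The total weight becomes at most $(K^2+1)K^{-3}\alpha\le\alpha$, and each $b_j$ grows by a factor of at most $2+3\log K$. Since $4(2+3\log K)/\kappa\le C_\varepsilon K^\varepsilon$, the lemma follows. ∎

*Proof of Theorem 1.* Part (I) is Lemma S.3 with $v=0$. For (II), assume $\varepsilon\le1$, and suppose that a test has both errors at most $\alpha$ at sample size $N$. By data processing, every finitely supported prior on $\sqrt N\,\Theta$ satisfies

$$\mathrm{KL}(\nu)\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge L/3. \tag{S.12}$$

Apply Lemma S.4 to $\sqrt N\,\Theta$, and take the infimum over $N$. ∎

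### S4. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Assume $\varepsilon\le1/2$. For a prior $\nu$ on $\mathcal H$, let $\mathrm{KL}_N(\nu)$ be the divergence of the mixture law of $N$ observations from their null law. The argument for (S.12) gives

$$\mathrm{KL}_N(\nu)\ge L/12\quad\text{for every finitely supported }\nu\text{ on }\mathcal H. \tag{S.13}$$

We use only (S.13) and Assumption 1.

Put $\theta(h)_i=\sqrt{N\mu_i}\,h_i$. Conditionally on the cells of the observations, the residuals satisfy the hypotheses of Lemma S.3, with mean vector $(\sqrt{R_i}\,h_i)_i$. This proves the level statement for any list. If no cell is empty, then

$$v=\sum_ih_i^2\le|\theta(h)|^2/(K^2L). \tag{S.14}$$

A sign with mean $h_i$ has divergence at most $h_i^2$ from a fair sign, so (S.13) gives $|\theta(h)|^2\ge L/12$. For bounded $K$, use the list $\{(I,L)\}$. If $N'/N$ exceeds a large constant, then all $R_i\ge N'\mu_i/2$ with probability at least $1-\alpha/2$, and Lemma S.3(b) applies. From now on, let $K$ be large.

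*Comparison with the Gaussian model.* Let $\mathcal H_0=\{h\in\mathcal H:|\theta(h)|^2\le KL\}$. On this set, $h_i^2\le1/K$. Put $n_i=\lceil2N\mu_i\rceil$ and

$$\theta^*(h)_i=\sqrt{n_i}\,\Phi^{-1}\Big(\frac{1+h_i}2\Big)=\sqrt\pi\,\theta(h)_i\{1+O(1/K)\},$$

where $\Phi$ is the standard normal distribution function.

By sufficiency, a $\mathcal N(\theta^*(h)_i,1)$ observation can be randomized into $n_i$ independent unit-variance normal variables with mean $\Phi^{-1}\{(1+h_i)/2\}$. Their signs have mean $h_i$, so they reproduce the labels in cell $i$.

Let $\nu$ be a finitely supported prior on $\mathcal H_0$, and let $\nu^*$ be its image under $\theta^*$. Condition on the cells of the $N$ observations, whose law does not depend on $h$. If all $R_i\le n_i$, data processing bounds the conditional divergence by $\mathrm{KL}(\nu^*)$. The complementary event has probability at most $Ke^{-K^2/3}$. On it, convexity bounds the conditional divergence by $E_\nu\sum_iR_ih_i^2$. Since $ER_i^2\le2(N\mu_i)^2$, Cauchy–Schwarz gives

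$$\mathrm{KL}_N(\nu)\le\mathrm{KL}(\nu^*)+KL\,(2Ke^{-K^2/3})^{1/2}\le\mathrm{KL}(\nu^*)+L/30.$$

Thus $\theta^*(\mathcal H_0)$ satisfies the hypothesis of Lemma S.4. Take the list it provides, and write $\Lambda=C_\varepsilon K^\varepsilon$ for the factor there.

*Power.* Let $N'=\lambda N$ with $\lambda\ge1$. By Chernoff's bound and Assumption 1, except with probability $2K\exp(-K^{0.2}L/3)\le\alpha/2$, every count satisfies $|R_i/(N'\mu_i)-1|\le K^{-0.9}$. Condition on such counts, and let $\theta'=(\sqrt{R_i}\,h_i)_i$.

If $h\in\mathcal H_0$, then

$$\big|\sqrt{\pi/\lambda}\,\theta'-\theta^*(h)\big|\le CK^{-0.4}\sqrt L.$$

Some $j$ has $|\Pi_j\theta^*(h)|\ge\sqrt{b_j/\Lambda}\ge\sqrt{L/\Lambda}$. Since $\varepsilon\le1/2$, this is at least twice the displayed error for large $K$. Hence $|\Pi_j\theta'|^2\ge\lambda b_j/(4\pi\Lambda)$, while $v\le1\le b_j$ by (S.14). Lemma S.3(b) applies once $\lambda\ge C\Lambda$.

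If $h\notin\mathcal H_0$, use the identity in the list. Then $|\theta'|^2\ge\lambda|\theta(h)|^2/2$ and $b_j+v\le C|\theta(h)|^2$, so Lemma S.3(b) applies again. In both cases the type II error is at most $\alpha$. ∎

*Proof of Corollary 1.* In the benchmark problem, choose the position of the important feature uniformly, and draw its regression vector from a finitely supported prior $\nu$. The mutual information between the position and the data is at most $\mathrm{KL}_N(\nu)$, by comparison with the model that has no important feature. Fano's inequality gives

$$\mathrm{KL}_N(\nu)\ge\tfrac34\log p-\log2\ge\tfrac13\log p=L/12.$$

Thus (S.13) holds. The preceding proof provides a MAC test that errs on each feature with probability at most $p^{-4}$. A union bound over at most $p^3$ features completes the proof. ∎
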